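# The worst-case saturation margin of a sliding-mode law for bearing-based formation tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how much leader acceleration the estimator-free sliding-mode law of Vu and Trinh withstands when its input is clipped componentwise at a small level $U$. The followers are double integrators with bidirectional sensing. The gains $k_1,k_2$ and the leaders' speed bound $\delta_1\in(0,k_2/k_1)$ are fixed. In the worst case over infinitesimally bearing rigid formations, the answer has order $U^3/k_2^2$. Below a constant multiple of this value, tracking is global on every formation, although the reaching condition fails. Above another multiple, an explicit planar formation with two leaders and $O(k_2/U)$ agents has a periodic tracking error for some admissible leader motion. Scaling the command down before clipping raises the order to $U^2/k_2$, and no concave limiter bounded by $U$ achieves a better order.

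## I. Introduction

Teams of vehicles often have to keep a shape while following leaders whose motion is not announced [1]. In the bearing-based approach, the shape is prescribed by inter-agent directions, and bearing rigidity guarantees that two leaders determine all target positions [2]. Vehicles have limited thrust, so it matters which tracking guarantees survive input saturation.

For leaders with constant velocity, Zhao and Zelazo proved global convergence of a saturated proportional-derivative law [3, Theorem 7]. Nonsmooth laws handle time-varying leader velocities in acyclic formations [4] and reject disturbances through adaptive gains [5], [6]. The closest work is that of Vu and Trinh [7]. Their first law makes double integrators track leaders with speed at most $\delta_1$ and acceleration at most $\delta_2$ whenever $k_2>\delta_2+k_1\delta_1$, regardless of the size and shape of the formation. Their analysis assumes ideal actuators. They name input saturation and control failure as reasons to use a second law, which needs communication. Indeed, their Lyapunov argument breaks down if the first law is clipped at a level $U<k_2$, even when the leaders are at rest.

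We determine how far this formation-independent guarantee extends. If each actuator is monotone and delivers at least a fraction $\lambda$ of any command up to $2k_2$, the unmodified law tolerates leader accelerations proportional to $\lambda^3$. If its slope on that range is at least $\lambda$, the tolerance is proportional to $\lambda^2$. Neither exponent can be improved. For clipping at a small level $U$, the tolerance is therefore cubic in $U$, whereas a single follower with axis-parallel bearings tolerates a quadratic amount. The counterexamples are nearly flexible formations whose size grows as the actuators weaken. They limit this particular law and say nothing about other controllers.

The convergence proof borrows the idea of noncausal multipliers from O'Shea [8] and Zames and Falb [9]. Related integral constraints for rate limiters appear in [10]. The counterexample uses Henneberg vertex additions, as in [11], to build a formation that carries a travelling wave.

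Section II states the problem, and Section III proves both bounds. Section IV evaluates them in an example, and Section V concludes.

*Notations.* The Euclidean norm and the 1-norm are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\mathrm{sat}_U(u)=\max\{-U,\min\{u,U\}\}$, and $\mathrm{sign}$ acts componentwise. For a unit vector $g$, let $P_g=I-gg^\top$. A function $f$ is $T$-antiperiodic if $f(t+T)=-f(t)$. Relations between derivatives hold almost everywhere.

## II. Problem formulation

There are $n$ agents in $\mathbb R^d$, $d\ge2$, with positions $p_i$ and velocities $v_i$. At least two are leaders, which share a velocity $v_c$. Follower $i$ senses a set $\mathcal N_i$ of neighbors, and sensing between followers is bidirectional. The target configuration $p^*(t)$ contains the leaders' positions and translates with velocity $v_c$. Its bearings are $g_{ij}^*=(p_j^*-p_i^*)/\|p_j^*-p_i^*\|$.

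**Assumption 1.** The target formation, including the bearings between leaders, is infinitesimally bearing rigid.

The follower block $B$ of the bearing Laplacian is defined by $(Bz)_i=\sum_{j\in\mathcal N_i}P_{g_{ij}^*}(z_i-z_j)$, with $z_j=0$ for leaders.

**Lemma 1** ([2], [7, Lemma 1]). *Under Assumption 1, $B$ is symmetric and positive definite.*

**Assumption 2.** The velocity $v_c$ is Lipschitz, with $\|v_c\|\le\delta_1$ and $\|\dot v_c\|\le\delta_2$.

For gains $k_1,k_2>0$, the law of [7] commands

$$u_i=-k_1v_i-k_2\,\mathrm{sign}(s_i),\qquad s_i=\sum_{j\in\mathcal N_i}P_{g_{ij}^*}\big(v_i-v_j+k_1(p_i-p_j)\big).\tag{1}$$

A *channel* $\nu=(i,a)$ consists of a follower $i$ and a coordinate unit vector $a$ of either sign. We write $v_\nu=a^\top v_i$, and likewise for other variables. The followers obey

$$\dot p_\nu=v_\nu,\qquad \dot v_\nu=\psi_\nu(u_\nu).\tag{2}$$

**Assumption 3.** Each actuator characteristic $\psi_{(i,a)}=\psi_{(i,-a)}$ is odd, nondecreasing and Lipschitz.

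The characteristics may differ between agents and axes, and the agents need not know them. Solutions are taken in the sense of Filippov [12]. We say that *tracking holds* if $p_i-p_i^*\to0$ and $v_i-v_c\to0$ along every solution, for every $v_c$ satisfying Assumption 2.

**Problem 1.** How large can $\delta_2$ be if tracking is to hold on every formation satisfying Assumption 1?

In the lemmas and proofs below, time is measured in units of $1/k_1$ and acceleration in units of $k_2$. Then $k_1=k_2=1$, and the leaders' speed and acceleration bounds become

$$\rho=k_1\delta_1/k_2,\qquad \varepsilon=\delta_2/k_2 .$$

Stack the followers' errors as $\tilde p=p-p^*$ and $\tilde v=\dot{\tilde p}$, and put $e=\tilde p+\tilde v$. Then $s=Be$. Since $B$ is invertible, the Filippov set is a product of intervals. The closed loop is therefore equivalent to the following condition on every channel:

$$\dot v_\nu+\psi_\nu(1+v_\nu)\ge0,\quad\text{with equality whenever }s_\nu>0.\tag{3}$$

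Solutions exist for all $t\ge0$, because the right-hand side grows at most linearly.

## III. Main results

The first subsection gives sufficient conditions for tracking. The second shows that their orders are optimal.

### A. Tracking with weak actuators

#### 1) Proposed conditions

Let $0<\lambda\le1$. The *sector condition* is

$$\psi_\nu(u)\ge\lambda u\ \text{ on }[0,2k_2]\text{ for all }\nu,\qquad \delta_2<\frac{\lambda^3}{61}(k_2-k_1\delta_1).\tag{4}$$

It covers clipping at $U\le2k_2$, with $\lambda=U/(2k_2)$. The *slope condition* is

$$\psi_\nu(u)-\lambda u\ \text{ nondecreasing on }[0,2k_2]\text{ for all }\nu,\qquad \delta_2<\frac{\lambda^2}{2-\lambda^2}(k_2-k_1\delta_1).\tag{5}$$

It covers a partial loss of actuator effectiveness. For ideal actuators and $\lambda=1$, it is exactly the gain condition of [7].

#### 2) Stability analysis

The energy $e^\top Be$ need not decrease. We therefore compare each acceleration with a weighted average of its future values. For a Lipschitz function $y$ and $\alpha>0$, define

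$$(\mathcal M_\alpha y)(t)=\alpha\int_0^\infty \exp(-\alpha\tau)\,\dot y(t+\tau)\,d\tau-\dot y(t).$$

**Lemma 2.** *Suppose that $\tilde v$ is bounded and Lipschitz on $[0,\infty)$. Let $\mathcal M$ be a multiple of $\mathcal M_1$, or let $\mathcal M=\mathcal M_2+\frac{\alpha^2}{4}\mathcal M_\alpha$ with $0<\alpha<1$. Then there is a constant $C$ such that, for all $T\ge0$,*

$$\int_0^T s^\top\mathcal M\tilde v\,dt\le C(1+\|e(T)\|).$$

*Proof.* Write $\langle x,y\rangle=x^\top By$ and $\|x\|_B^2=\langle x,x\rangle$. For any $\alpha>0$, let

$$z(t)=\alpha\int_0^\infty\exp(-\alpha\tau)\,\tilde p(t+\tau)\,d\tau,\qquad r_\alpha=\ddot z .$$

Then $\tilde p=z-\dot z/\alpha$, so

$$e=z+(1-1/\alpha)\dot z-\ddot z/\alpha,\qquad \mathcal M_\alpha\tilde v=\dddot z/\alpha .$$

By symmetry of $B$,

$$\langle e,\dddot z\rangle=\frac{d}{dt}\Big[\langle z,\ddot z\rangle-\tfrac12\|\dot z\|_B^2+\big(1-\tfrac1\alpha\big)\langle\dot z,\ddot z\rangle-\tfrac1{2\alpha}\|\ddot z\|_B^2\Big]-\big(1-\tfrac1\alpha\big)\|\ddot z\|_B^2 .$$

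The functions $\dot z$, $\ddot z$ and $z-e$ are bounded. Hence

$$\int_0^Ts^\top\mathcal M_\alpha\tilde v\,dt=\frac{1-\alpha}{\alpha^2}\int_0^T\|r_\alpha\|_B^2\,dt+O(1+\|e(T)\|).\tag{6}$$

Taking $\alpha=1$ settles the first case.

In the second case, by (6), it suffices to bound $\int_0^T(\|r_\alpha\|_B^2-\|r_2\|_B^2)\,dt$ from above. Both $r_\alpha-\dot r_\alpha/\alpha$ and $r_2-\dot r_2/2$ equal $\dot{\tilde v}$. Thus the bounded function $w=r_\alpha/\alpha-r_2/2$ satisfies $\dot w=r_\alpha-r_2$, and

$$\frac d{dt}\|w\|_B^2=\Big(\frac1\alpha-\frac12\Big)\big(\|r_\alpha\|_B^2-\|r_2\|_B^2\big)+\Big(\frac1\alpha+\frac12\Big)\|r_\alpha-r_2\|_B^2 .$$

Integrating gives the required bound. ∎

**Theorem 1.** *Under Assumptions 1–3 and either (4) or (5), tracking holds. Every solution reaches $s=0$ in finite time, after which the position error decays as $\exp(-k_1t)$.*

*Proof.* Both conditions give $\psi_\nu(u)\ge\lambda\min\{u,2\}$ for $u\ge0$. By (3), the distance from each $v_\nu$ to $[-1,1]$ decreases to zero. In particular, $\tilde v$ is bounded and Lipschitz.

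*Step 1: one channel.* Fix a channel $\nu$ and a time $t$ with $s_\nu(t)>0$. Write $\psi=\psi_\nu$ and $x=1+v_\nu(t)$, and let $\xi$ solve $\dot\xi=-\psi(\xi)$, $\xi(0)=x$. By (3) and scalar comparison,

$$\dot v_\nu(t)=-\psi(x),\qquad 1+v_\nu(t+\tau)\ge\xi(\tau)\quad(\tau\ge0).$$

Integration by parts then gives

$$(\mathcal M_\alpha v_\nu)(t)\ge\Phi_\alpha(x):=\psi(x)-\alpha\int_0^\infty\exp(-\alpha\tau)\,\psi(\xi(\tau))\,d\tau .$$

The function $\Phi_\alpha$ is continuous. For $x\in[0,2]$, the solution $\xi$ stays in $[0,x]$ and $\int_0^\infty\psi(\xi)\,d\tau\le x$. Therefore

$$\Phi_\alpha(x)\ge\max\{0,\ \psi(x)-\alpha x\}.\tag{7}$$

Under (5) we also have $\frac d{d\tau}\psi(\xi)\le-\lambda\psi(\xi)$, so that

$$\Phi_1(x)\ge\frac{\lambda}{1+\lambda}\psi(x).\tag{8}$$

For every $x$, Assumption 2 gives

$$(\mathcal M_\alpha\tilde v)_\nu\ge\Phi_\alpha(x)-2\varepsilon,\qquad -\dot e_\nu\ge\psi(x)-x+1-\rho-\varepsilon.\tag{9}$$

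*Step 2: choice of multiplier.* Under (4), take $\alpha=2\lambda/3$, $\mathcal M=\mathcal M_2+\frac{\alpha^2}4\mathcal M_\alpha$ and $\gamma=\lambda^3/27$. For $x\in[0,2]$, (7) gives $\Phi_2+\frac{\alpha^2}4\Phi_\alpha\ge\gamma x$. By (9),

$$(\mathcal M\tilde v-\gamma\dot e)_\nu\ge\gamma(1-\rho-\varepsilon)-\frac{20}9\varepsilon\ge\frac{\lambda^3(1-\rho)-61\varepsilon}{27}>0 .$$

Under (5), take $\mathcal M=(1-\lambda^2)\mathcal M_1$ and $\gamma=\lambda^2$. For $x\in[0,2]$, (8) and (9) give

$$(\mathcal M\tilde v-\gamma\dot e)_\nu\ge\lambda(\psi(x)-\lambda x)+\lambda^2(1-\rho)-(2-\lambda^2)\varepsilon>0 .$$

The right-hand sides of (9) are continuous in $x$, so a positive lower bound persists on a neighborhood of $[0,2]$. Every $1+v_\nu$ eventually stays in that neighborhood. Multiplying by $s_\nu$ and summing over the channels with $s_\nu>0$, we obtain $c_0>0$ and $t_0$ such that

$$s^\top(\mathcal M\tilde v-\gamma\dot e)\ge c_0\|s\|_1\qquad(t\ge t_0).$$

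*Step 3: convergence.* Since $s^\top\dot e=\frac12\frac d{dt}\|e\|_B^2$, Lemma 2 yields

$$c_0\int_{t_0}^T\|s\|_1\,dt+\frac\gamma2\|e(T)\|_B^2\le C'(1+\|e(T)\|).$$

Thus $e$ is bounded and $s$ is integrable. As $s$ is Lipschitz, it tends to zero. Hence $e\to0$, and $\dot{\tilde p}=-\tilde p+e$ gives $\tilde p,\tilde v\to0$.

Both (4) and (5) imply $\varepsilon<\lambda(1-\rho)$. For large $t$ and $s_\nu>0$, we now have

$$\dot e_\nu\le-\psi_\nu(1+v_\nu)+\tilde v_\nu+\varepsilon\le-\lambda(1-\rho)+\varepsilon+o(1).$$

Eventually, therefore, $\frac d{dt}\|e\|_B^2\le-c_1\|e\|_B$ for some $c_1>0$. So $e$ vanishes after a finite time, and from then on $\dot{\tilde p}=-\tilde p$. ∎

**Remark 1.** If the leaders have constant velocity and $k_2>k_1\delta_1$, Theorem 1 gives tracking at every positive saturation level.

### B. Loss of tracking

#### 1) Proposed formation

Let $N\ge10$ with $N\equiv2\pmod4$, and let $\theta=\pi/N$, so that $\theta^2<0.1$. For $j\in\mathbb Z$, let $a_j$ and $b_j$ be the planar unit vectors with polar angles $j\pi/2$ and $(j+\frac12)\theta$. Then $a_{j+N}=-a_j$ and $b_{j+N}=-b_j$. Since $N$ is even, no $b_j$ is parallel to a coordinate axis.

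The followers are $A_+,A_-,H$ and $W_j,X_j$, with $j$ taken modulo $N$. Define a linear map $Z$ from $\zeta\in\mathbb R^2$ to follower configurations by

$$(Z\zeta)_{A_\pm}=(\zeta_1\mp\zeta_2,\,0),\quad (Z\zeta)_H=\zeta,\quad (Z\zeta)_{W_j}=b_jb_j^\top\zeta,\quad (Z\zeta)_{X_j}=4a_jb_j^\top\zeta .$$

Place the followers at $Z\zeta^*$, and place two leaders at $L_1=0$ and $L_2=(2\zeta_1^*,0)$. These $2N+5$ positions are distinct linear functions of $\zeta^*$, so we can choose $\zeta^*$ to make them distinct points. For a small $\eta>0$, move $A_\pm$ a fraction $\eta$ of the way towards $H$. This is the target configuration.

Each follower is joined to two earlier agents:

| Follower | Joined to | Edge directions |
|---|---|---|
| $A_\pm$ | $L_1,\ L_2$ | both horizontal in the limit $\eta\to0$ |
| $H$ | $A_+,\ A_-$ | $(1,1),\ (-1,1)$ |
| $W_j$ | $L_1,\ H$ | $b_j,\ b_j^\perp$ |
| $X_j$ | $L_1,\ W_j$ | $a_j,\ 4a_j-b_j$ |

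Edges between followers are bidirectional. For $\eta>0$, the two directions in each row are not parallel. Any infinitesimal bearing motion can be made to fix both leaders by subtracting a translation and a scaling. It then fixes each follower in turn, so Assumption 1 holds.

#### 2) Instability analysis

**Lemma 3.** *There are positive multiples $G_\eta$ of $B^{-1}$ that converge to $G_0=ZZ^\top$ as $\eta\to0$.*

*Proof.* Let $Q_\pm$ be the sum of the projections $P_{g^*}$ for the two leader edges of $A_\pm$. For a displacement $z$, let $r$ collect the residuals $(g_{ij}^{*\perp})^\top(z_i-z_j)$ of the edges in the last three rows of the table. Then

$$z^\top Bz=z_{A_+}^\top Q_+z_{A_+}+z_{A_-}^\top Q_-z_{A_-}+\|r\|^2 .$$

Solving row by row gives an invertible change of variables $z=T_+z_{A_+}+T_-z_{A_-}+T_0r$ that does not depend on $\eta$. Thus

$$B^{-1}=T_+Q_+^{-1}T_+^\top+T_-Q_-^{-1}T_-^\top+T_0T_0^\top .$$

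Reflection in the vertical line through $H$ exchanges the two leaders and exchanges $A_+$ with $A_-$. So $Q_+$ and $Q_-$ have the same determinant $\Delta>0$. Since $Q_\pm\to\mathrm{diag}(0,2)$, we have $\Delta\to0$ and $\Delta Q_\pm^{-1}\to\mathrm{diag}(1,0)$.

Every displacement $Z\zeta$ has $r=0$, so $T_\pm(1,0)^\top=\frac12Z(1,\mp1)^\top$. It follows that $2\Delta B^{-1}\to ZZ^\top$. ∎

In the motion constructed next, $H$ circles its target and the agents $X_j$ oscillate with staggered phases. Two of them are off the sliding surface at a time. A small leader acceleration keeps exactly those two at the limit allowed by (3).

**Lemma 4.** *Let all channels have the same characteristic $\psi$, with $\kappa=\psi(1)>0$. Suppose that $\omega>0$ and $c\ge0$ satisfy*

$$\omega+c/\omega\le\theta,\qquad c/\omega\le\theta/2,\tag{10}$$

*and that $\psi$ is $c$-Lipschitz on $J=[1-1.2\kappa/\omega,\ 1+1.2\kappa/\omega]$. Put $h=\theta/\omega$. For every sufficiently small $\eta>0$, there is a periodic Lipschitz $v_c$ with*

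$$\|\dot v_c\|\le6\kappa\theta^2,\qquad\|v_c\|\le6h\kappa\theta^2,$$

*for which (3) has a solution with nonzero periodic $\tilde p$.*

*Proof.* In (3), replace $\psi$ by the continuous function that agrees with it on $J$ and is constant on each side of $J$. This function is nondecreasing and globally $c$-Lipschitz. We will check that all arguments stay in $J$. The signals below are also defined for $\eta=0$, using $G_0$.

*Step 1: the followers.* For $mh\le t\le(m+1)h$ with $m\in\mathbb Z$, set

$$\bar s_{X_m}=a_m\sin((m+1)\theta-\omega t),\qquad \bar s_{X_{m+1}}=a_{m+1}\sin(\omega t-m\theta),$$

and let all other components of $\bar s$ vanish. Call $m$ and $m+1$ the *active* indices on this interval. The function $\bar s$ is Lipschitz and $Nh$-antiperiodic. For a constant $K>0$, define

$$\tilde p(t)=KG_\eta\int_0^\infty\exp(-\tau)\,\bar s(t-\tau)\,d\tau .$$

Then $e=KG_\eta\bar s$. For $\eta>0$, the variable $s=Be$ is a positive multiple of $\bar s$. Hence $s_\nu$ can be positive only in the channels $(X_j,a_j)$ with $j$ active. By Lemma 3, $\tilde p$ and its first two derivatives converge in $L^\infty$ as $\eta\to0$.

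Write $q_j=a_j^\top\tilde p_{X_j}$, with $j$ taken modulo $2N$. The vector $Z^\top\bar s$ has length $4\sin\theta$ and polar angle $\omega t+\theta/2$. So we can choose $K$ such that, for $\eta=0$,

$$q_j=\frac R{\omega^2}\cos\chi_j,\qquad \chi_j=\omega t-j\theta-\arctan\omega,\qquad R=\kappa\Big(1-\frac{\theta^2}2\Big).\tag{11}$$

In every other channel, $\tilde p_\nu$ is then a sinusoid of frequency $\omega$ whose amplitude is at most $\sqrt2/4$ times that of $q_j$.

*Step 2: the leaders.* Equality in (3) for the two active channels means that

$$a_j^\top\dot v_c=-\ddot q_j-\psi(1+\dot q_j+a_j^\top v_c),\qquad j=m,m+1.\tag{12}$$

One of $a_m,a_{m+1}$ is horizontal and the other is vertical. Thus (12) gives a scalar equation $\dot\beta=F_\eta(t,\beta)$ for each coordinate $\beta$ of $v_c$. Here $F_\eta$ is bounded, Lipschitz in $\beta$, and satisfies $F_\eta(t+Nh,-\beta)=-F_\eta(t,\beta)$.

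The flow map $\Pi_\eta$ from time $0$ to time $Nh$ is continuous and increasing. Hence $\beta+\Pi_\eta(\beta)$ has difference quotients at least one, and it has a unique zero. This zero gives the unique $Nh$-antiperiodic solution, which we take as the leader velocity. Since $\Pi_\eta\to\Pi_0$ pointwise, the zeros converge as $\eta\to0$. So $v_c$ and $\dot v_c$ converge in $L^\infty$.

It now suffices to verify the remaining inequalities at $\eta=0$, with uniform positive margins.

*Step 3: size of the motion.* For $\eta=0$ we have $q_{j+2}(t+2h)=q_j(t)$, and always $a_{j+2}=-a_j$. The argument of Step 2 therefore gives a $2h$-antiperiodic solution of (12). Since $N/2$ is odd, it coincides with $v_c$.

Each coordinate of $v_c$ thus has zeros spaced $2h$ apart. Its magnitude is at most $hD$, where $D$ is the larger of the $L^\infty$ norms of the two coordinates of $\dot v_c$. For active $j$ we have $|\chi_j|\le2\theta$, so (10)–(12) give

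$$D\le(\kappa-R\cos2\theta)+\frac{c}{\omega}\,2\theta R+chD\le3.5\kappa\theta^2+\frac{\theta^2}2D .$$

Consequently,

$$D<4\kappa\theta^2,\qquad chD<0.2\kappa\theta^2.\tag{13}$$

Since $4\sqrt2<6$, the stated bounds on $v_c$ and $\dot v_c$ hold strictly. Also,

$$|v_\nu|\le R/\omega+hD\le(1+4\theta^3)\kappa/\omega<1.2\kappa/\omega,$$

so $1+v_\nu$ stays in the interior of $J$.

*Step 4: the inactive channels.* Let $\Sigma_\nu=\dot v_\nu+\psi(1+v_\nu)$, and write $\Sigma_j$ for the channel $(X_j,a_j)$. We must show that $\Sigma_\nu>0$ in every inactive channel. If the sinusoid $\ddot{\tilde p}_\nu$ has amplitude $\sigma R$, then (10) and (13) give

$$\begin{aligned}\ddot{\tilde p}_\nu+\psi(1+v_\nu)&\ge\kappa-\sigma R\sqrt{1+c^2/\omega^2}-chD\\&\ge\kappa\Big[1-\sigma\Big(1-\frac{3\theta^2}8\Big)-0.2\theta^2\Big].\end{aligned}\tag{14}$$

There are three cases.

(i) The channel is not of the form $(X_j,a_j)$. Then $\sigma<0.36$, so (14) is at least $0.62\kappa$. Hence $\Sigma_\nu\ge0.62\kappa-D>0.2\kappa$.

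(ii) The channel is $(X_j,a_j)$, with $j\equiv i+2\pmod4$ for an active index $i$. Then $a_j=-a_i$, and the leader accelerations cancel in $\Sigma_j+\Sigma_i$. Since $\Sigma_i=0$, applying (14) twice with $\sigma=1$ gives $\Sigma_j\ge0.35\kappa\theta^2$.

(iii) The channel is $(X_j,a_j)$, with $j\equiv i\pmod4$ and $j\not\equiv i\pmod{2N}$ for an active index $i$. Then $a_j=a_i$. For some difference quotient $c'\in[0,c]$ of $\psi$, and with $\varphi=\arctan(c'/\omega)$,

$$\Sigma_j=\Sigma_j-\Sigma_i=\ddot q_j-\ddot q_i+c'(\dot q_j-\dot q_i)=\frac{R}{\cos\varphi}\big[\cos(\chi_i-\varphi)-\cos(\chi_j-\varphi)\big].$$

By (10),

$$|\chi_i-\varphi|\le\theta+\arctan\omega+\arctan(c/\omega)<2\theta .$$

The angles $\chi_i$ and $\chi_j$ are at least $4\theta$ apart on the circle. So $\chi_j-\varphi$ is more than $2\theta$ from zero modulo $2\pi$, and $\Sigma_j$ is uniformly positive.

All these inequalities persist for small $\eta>0$, while (12) holds exactly. Hence (3) holds. The error $\tilde p$ is periodic, and it is nonzero because $\bar s$ is nonzero. ∎

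**Theorem 2.** *Let all channels have the same characteristic $\psi$ satisfying Assumption 3, and put $\delta=\min\{\delta_2,k_1\delta_1\}$. In each of the following cases, tracking fails on a planar formation with two leaders that satisfies Assumption 1.*

*(a) $\psi=\mathrm{sat}_U$, $0<U\le k_2/5$ and $\delta\ge27U^3/k_2^2$. At most $6k_2/U$ agents are needed.*

*(b) $\psi$ is concave on $[0,\infty)$, $0<\psi(k_2)\le k_2/50$ and $\delta\ge120\,\psi(k_2)^2/k_2$. At most $4\sqrt{k_2/\psi(k_2)}$ agents are needed.*

*More precisely, for some $v_c$ satisfying Assumption 2, a solution has a periodic position error and its bearings do not converge to the desired ones.*

*Proof.* Given $0<\theta_0\le\pi/10$, take the largest $N\equiv2\pmod4$ with $\theta=\pi/N\ge\theta_0$. Then $N\ge10$ and $\theta<1.4\theta_0$, and the formation has at most $2\pi/\theta_0+5$ agents.

(a) Here $\kappa=U/k_2\le0.2$. Take $\theta_0=1.5\kappa$, $\omega=\theta$ and $c=0$. The interval $J$ lies in $[0.2,\infty)$, where $\psi$ is constant. Lemma 4 applies with $h=1$, and $6\kappa\theta^2<27\kappa^3$.

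(b) Here $\kappa\le0.02$. Take $\theta_0=2.2\sqrt\kappa$, $\omega=\theta/2$ and $c=\theta^2/4$. Then $J\subset[0.84,\infty)$. By concavity, the slopes of $\psi$ there are at most $\kappa/0.84<1.21\kappa\le c$. Lemma 4 applies with $h=2$, and $12\kappa\theta^2<120\kappa^2$.

In both cases, Assumption 2 and the bound on the number of agents follow. Dilating the target does not change $B$, so we may take it large enough that no agents collide. The relative positions are bounded, so convergence of the bearings to $g_{ij}^*$ would imply $B\tilde p\to0$. This is impossible for a nonzero periodic $\tilde p$. ∎

Let $\delta_2^*(\psi)$ be the supremum of the values of $\delta_2$ for which tracking holds on every formation satisfying Assumption 1, when all channels have characteristic $\psi$.

**Corollary 1.** *Fix $k_1,k_2,\delta_1$ with $0<\rho<1$, and let $\psi_U(u)=\mathrm{sat}_U\big(Uu/(2k_2)\big)$. For all sufficiently small $U>0$,*

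$$\frac{1-\rho}{488}\,\frac{U^3}{k_2^2}\le\delta_2^*(\mathrm{sat}_U)\le27\,\frac{U^3}{k_2^2},\qquad \frac{1-\rho}{8}\,\frac{U^2}{k_2}\le\delta_2^*(\psi_U)\le30\,\frac{U^2}{k_2}.$$

*Moreover, $\delta_2^*(\psi)\le120U^2/k_2$ for every nonzero $\psi$ that satisfies Assumption 3, is concave on $[0,\infty)$, and is bounded by $U$.*

*Proof.* Apply Theorem 1 with $\lambda=U/(2k_2)$, using (4) for $\mathrm{sat}_U$ and (5) for $\psi_U$. The upper bounds follow from Theorem 2, since $\psi_U(k_2)=U/2$ and $0<\psi(k_2)\le U$. ∎

**Remark 2.** Saturation can be avoided by lowering the gains when $U/\delta_2$ is large, but this slows the motion on the sliding surface. With $k_2=2k_1\delta_1$, avoiding saturation permits a rate $k_1$ of order $U/\delta_1$. By Theorems 1 and 2, the largest rate that works on every formation has order $(U/\delta_1)\sqrt{U/\delta_2}$ with clipping, and order $(U/\delta_1)(U/\delta_2)$ with $\psi_U$.

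**Remark 3.** The proof of Lemma 4 uses only that a positive multiple of $B^{-1}$ is close to $ZZ^\top$. Tracking therefore fails on an open set of target configurations.

## IV. Numerical example

Take $k_1=k_2=1$, $\delta_1=0.1$ and $U=0.01$. Lemma 4 applies to $\mathrm{sat}_U$ with $N=258$, $\omega=\theta$ and $c=0$. The values below come from the proved formulas, not from simulation.

| Characteristic | Formation | Conclusion | Source |
|---|---|---|---|
| $\mathrm{sat}_U$ | any | tracking for $\delta_2\le1.8\cdot10^{-9}$ | (4) |
| $\mathrm{sat}_U$ | Section III-B, 521 agents | failure for $\delta_2\ge9\cdot10^{-6}$ | Lemma 4 |
| $\mathrm{sat}_U$ | one follower, $B=I$ | tracking for $\delta_2<5\cdot10^{-5}$ | Lemma 5 (Appendix) |
| $\psi_U$ | any | tracking for $\delta_2\le1.1\cdot10^{-5}$ | (5) |

At $\delta_2=10^{-5}$, clipping succeeds for the single follower and fails for the large formation. With the same input limit, scaling before clipping succeeds on every formation.

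## V. Conclusions

The formation-independent guarantee of [7] survives actuators that are far too weak for its reaching condition. For fixed gains and speed bound with $0<k_1\delta_1<k_2$, the worst-case tolerable leader acceleration is cubic in a small clipping level. Scaling the command first makes it quadratic, which is the best order among concave limiters. The optimal constants, and the threshold for formations of bounded size or bounded condition number, remain open.

## Appendix: A single follower

A planar follower that senses one leader along each coordinate axis has $B=I$. The following lemma shows that the cubic threshold does not arise in this uncoupled case.

**Lemma 5.** *Let $B=I$, and let every channel have characteristic $\mathrm{sat}_\kappa$ with $0<2\kappa\le1-\rho$. If $\varepsilon<\kappa^2/2$, tracking holds.*

*Proof.* The coordinates decouple, so we treat one of them as a scalar system. Let $V=\frac12\tilde v^2+\kappa|e|$ and $f=\mathrm{sat}_\kappa(1+v)$. Where $e>0$, we have $\dot v=-f$ and

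$$\dot V=-\kappa^2+(\kappa-f)(\tilde v+\kappa)-(\tilde v+\kappa)\dot v_c .$$

If $f<\kappa$, then $\tilde v+\kappa<2\kappa-1+\rho\le0$, so the middle term is never positive. As in Theorem 1, $\limsup|v|\le1$, so $|\tilde v+\kappa|\le2$ for large $t$. Then $\dot V\le-\kappa^2+2\varepsilon$. The case $e<0$ is symmetric.

Almost everywhere on $\{e=0\}$, we have $\dot{\tilde v}=-\tilde v$ and $\dot V=-2V$. Thus $\dot V\le-\min\{\kappa^2-2\varepsilon,\,2V\}$ for large $t$, and $V\to0$. Hence $\tilde v\to0$ and $\tilde p=e-\tilde v\to0$. ∎
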